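\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Retained-Subspace Levenberg--Marquardt Algorithm with Optimal Matrix-Free Complexity for Least Squares Problems of Low Effective Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace versions of the Levenberg--Marquardt (LM) algorithm exploit Jacobians that have only $d$ significant singular values. If the subspace is rebuilt at every iterate, $k$ iterations cost on the order of $kd$ Jacobian-vector products. We show that these two factors can be added instead of multiplied. We propose a deterministic algorithm that retains a low-rank Jacobian model, tests it with an adequacy monitor, and corrects it along two Krylov directions when the test fails. Every step achieves at least 96\% of the predicted reduction of the full LM step. When the Jacobian is Lipschitz in the Frobenius norm and the damping is at its usual worst-case level, $k$ iterations use $O(k+d)$ products. Here $d$ is measured at the initial point only, and the constant does not depend on the dimensions or on the norm of the Jacobian. More generally, we determine up to absolute constants the number of queries needed to find an approximate stationary point, as a function of the initial singular values and of the Schatten norm in which the Jacobian is Lipschitz. The lower bound holds for all randomized algorithms, so random curvature probes cannot improve the worst-case order. It also shows that the additive law fails for every Schatten index above two.
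\end{abstract}

\section{Introduction}
In a large nonlinear least-squares problem, the Jacobian is often available only through its action on vectors. Each product requires a pass over the data or the solution of a differential equation, so the number of products largely determines the cost of a Levenberg--Marquardt (LM) method \cite{Lev,Mar}. Many such problems have few data-informed directions. One would like the cost to reflect this low effective dimension, even though the informed directions are unknown and change from one iterate to the next.

Krylov projections \cite{Lin}, randomized singular value decompositions \cite{Bja}, and random subspaces of fixed or variable dimension \cite{CFS,BMM} have all been used for this purpose. Hoang and Lewis \cite{HL} combine gradients, previous steps, Lanczos vectors and random curvature probes, and enlarge the subspace when an adequacy monitor fails. Their monitor measures how much of the gradient is captured. They observe that it does not measure the coverage of curvature, and their analysis does not bound the number of products. For a single damped system, the dependence of the optimal cost on outlying singular values is known \cite{AL,DEM}. Bounds for nonlinear problems have been obtained by multiplying the cost of one subproblem by the number of iterations, with spectral decay \cite{LZXYF} or without it \cite{MOT}. Lower bounds for methods that evaluate full Jacobians appear in \cite{YG}. Reuse across iterations is the subject of Krylov recycling \cite{SSK} and of lazy second-order methods \cite{DCJ,CLLZ,LLL}, whose bounds involve the cost of forming a full matrix.

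These results do not say what low effective dimension is worth over a whole nonlinear solve. In particular, it is unclear whether the informed directions must be paid for again as they move, whether the Jacobian must remain of low rank along the path, and whether random probes are needed to find them.

We answer these questions with a retained-subspace LM (RSLM) algorithm and a matching lower bound. Suppose that $\|r(x_0)\|\le R$, that the Jacobian is $L$-Lipschitz in the Schatten $q$-norm, and that the singular values of the \emph{initial} Jacobian are bounded by $\bar\sigma_1\ge\bar\sigma_2\ge\cdots$. Put $\mu=20LR$ and $N=\mu R^2/\varepsilon^2$, which is the order of the worst-case iteration count of full-space LM. We prove that the optimal number of queries for reaching $\|J^\top r\|\le\varepsilon$ is, up to absolute constants,
\begin{equation}\label{eq:main}
\mathcal{T}=N^{\omega}+\min_{j\ge0}\Big(j+\frac{N\bar\sigma_{j+1}}{\sqrt\mu}\Big),
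\qquad \omega=\max\Big\{1,\frac{3q}{2q+2}\Big\},
\end{equation}
provided that $N$ exceeds an absolute constant and $\sqrt\mu\le\bar\sigma_1\le2^N\sqrt\mu$. For $q\le2$, a problem with $d$ initial singular values above $\sqrt\mu$ therefore costs $O(N+d)$ queries, where solving each subproblem afresh gives $O(Nd)$. For $q>2$, the exponent $\omega$ rises toward its value $3/2$ at $q=\infty$, even if the initial Jacobian has rank one.

Several ingredients come from earlier work. The inner iteration is the hybrid proximal extragradient method of Solodov and Svaiter \cite{SS}. Updating a quasi-Newton matrix at its rejected steps is an idea of Jiang, Jin and Mokhtari \cite{JJM}. Our update is a block form of Broyden's \cite{Bro}, and our accounting follows the principle of bounded deterioration \cite{BDM}. The lower bound uses the hidden chains of Carmon, Duchi, Hinder and Sidford \cite{CDHS1,CDHS2} and a selector similar to that of \cite{ACDFSW}. Two estimates drive the new results. Lemma~\ref{lem:deflate} measures model error by counting singular values, which removes the dependence on their size. Lemma~\ref{lem:haar} shows that one random matrix remains hard for each new right-hand side until a constant fraction of it has been queried.

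\section{Background and notation}
We minimize $F(x)=\frac12\|r(x)\|^2$, where $r:\R^n\to\R^m$ has Jacobian $J(x)$ and $\nabla F=J^\top r$. A \emph{product} is an evaluation of $J(x)v$ or $J(x)^\top u$. A \emph{query} is a product or an evaluation of $r(x)$. Arithmetic is exact, and only queries are counted. The letters $C,c$ and the notation $O(\cdot)$, $\Omega(\cdot)$ refer to positive absolute constants.

For a matrix $X$, let $\|X\|_q$ be the $\ell^q$ norm of its singular values. Thus $\|X\|_2$ is the Frobenius norm, and $\|X\|=\|X\|_\infty$ is the operator norm. The effective dimension at level $t>0$ is
\[
d_t(X)=\#\{i:\sigma_i(X)>t\}.
\]
We read $a^\infty$ as $0$ for $a\le1$ and as $\infty$ for $a>1$.

Given $J$, a vector $g$ and a damping parameter $\mu>0$, put
\[
A=J^\top J+\mu I,\qquad s^\star=-A^{-1}g,\qquad \kappa=\|s^\star\|_A=\|g\|_{A^{-1}},
\]
where $\|s\|_A^2=s^\top As$. For $g=J^\top r$, the vector $s^\star$ is the full LM step. The predicted reduction of a step $s$ is $\pred(s)=-g^\top s-\frac12\|s\|_A^2=\frac12\kappa^2-\frac12\|s-s^\star\|_A^2$. We call $s$ \emph{adequate} if $\|s-s^\star\|_A\le\kappa/5$. An adequate step satisfies
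\begin{equation}\label{eq:adequate}
\pred(s)\ge\tfrac{24}{25}\pred(s^\star)=\tfrac{12}{25}\kappa^2,\qquad
-g^\top s\ge\tfrac45\kappa^2,\qquad
\sqrt\mu\,\|s\|\le\|s\|_A\le\tfrac65\kappa .
\end{equation}

\section{Retained-Subspace Levenberg--Marquardt Algorithm}
RSLM stores a low-rank model $B$ of the Jacobian in factored form. The model starts at $B=0$ and is carried from each iterate to the next. Its row space is the retained subspace. The algorithm never recomputes the action of the current Jacobian on this whole subspace, because that alone would cost $d$ products per iteration. It checks the model only along the directions that it uses.

\subsection{Reduced LM system}
Let $\nu=\sqrt\mu$. For $z=(z_1,z_2)\in\R^n\times\R^m$, define the skew-symmetric operator $\cS(J)z=(J^\top z_2,-Jz_1)$. The damped system is equivalent to
\[
\mathcal{G}(z):=\nu z+\cS(J)z+(g,0)=0,
\]
whose solution $z^\star=(\nu s^\star,Js^\star)$ has norm $\kappa$. From an inner iterate $z$ and a level $\lambda\ge\nu$, we obtain a trial displacement $p$ by solving
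\begin{equation}\label{eq:trial}
\big((2\lambda+\nu)I+\cS(B)\big)p=-\mathcal{G}(z).
\end{equation}
Eliminating $p_2$ leaves a system with matrix $B^\top B+(2\lambda+\nu)^2I$. This matrix is a multiple of the identity outside the retained subspace. Once $\mathcal{G}(z)$ is known, \eqref{eq:trial} is therefore a reduced LM system and needs no products.

\subsection{Adequacy monitor}
Write $\Delta=J-B$. The trial is accepted if
\begin{equation}\label{eq:monitor}
\|e\|\le\lambda\|p\|,\qquad e:=\cS(\Delta)p .
\end{equation}
Otherwise the monitor supplies a vector $v$ with $\|\Delta v\|>\lambda\|v\|$. If $\|\Delta p_1\|>\lambda\|p_1\|$, take $v=p_1$. If not, then $\|\Delta^\top p_2\|>\lambda\|p_2\|$, and $v=\Delta^\top p_2$ works because $\|\Delta v\|\,\|p_2\|\ge\|v\|^2$.

\subsection{Subspace enrichment}
After a failed test, the model is made exact on a Krylov subspace of the error:
\begin{equation}\label{eq:update}
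B\leftarrow B+\Delta P,\qquad P=\text{orthogonal projector onto }\operatorname{span}\{v,\Delta^\top\Delta v\}.
\end{equation}
This raises the rank of $B$ by at most two and takes at most three products. Evaluating $\mathcal{G}(z)$ and $e$ takes four more, so each trial costs at most seven.

\subsection{Pseudocode}
\begin{algorithm}[H]
\caption{RSLM step}\label{alg:step}
\begin{algorithmic}
\STATE \textbf{Input:} product access to $J$, vector $g$, damping $\mu=\nu^2$, model $B$ from the preceding call.
\STATE Set $z=0$, $\bar w=0$, $a=0$, $\lambda=\nu$.
\WHILE{$a<20$}
\STATE Solve \eqref{eq:trial} for $p$ and compute $e=\cS(J-B)p$.
\IF{$\|e\|\le\lambda\|p\|$}
\STATE Set $w=z+p$, \ $z\leftarrow w-e/(2\lambda)$, \ $\bar w\leftarrow\bar w+(\nu/\lambda)w$, \ $a\leftarrow a+\nu/\lambda$.
\STATE Set $\lambda\leftarrow\max\{\nu,\lambda/2\}$.
\ELSE
\STATE Update $B$ by \eqref{eq:update} and set $\lambda\leftarrow2\lambda$.
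\ENDIF
\ENDWHILE
\STATE \textbf{Return} $s=\bar w_1/(a\nu)$ and the model $B$.
\end{algorithmic}
\end{algorithm}
The outer iteration calls Algorithm~\ref{alg:step} with $J(x_i)$, $g_i=\nabla F(x_i)$ and a damping parameter $\mu_i$. It then sets $x_{i+1}=x_i+t_is_i$ with $0<t_i\le1$. Algorithm~\ref{alg:step} uses no information about singular values or smoothness.

\section{Complexity analysis}
We first bound the cost of Algorithm~\ref{alg:step} on an arbitrary sequence of damped systems and apply this bound to LM iterations. We then show that no algorithm has a better worst-case order.

\subsection{Upper bounds}
The first lemma shows that the monitor guarantees the quality of the step. Its proof uses a distance that does not involve $B$, so the inner iteration does not have to restart after an enrichment.

\begin{lemma}[Adequacy of the step]\label{lem:step}
The step returned by Algorithm~\ref{alg:step} is adequate.
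\end{lemma}
\begin{proof}
At an accepted trial, \eqref{eq:trial} gives $\mathcal{G}(w)=-2\lambda p+e$. Hence the next inner iterate is $z^+=z-\mathcal{G}(w)/(2\lambda)$, and
\[
\|z^+-z^\star\|^2-\|z-z^\star\|^2
=-\tfrac1\lambda\langle\mathcal{G}(w),w-z^\star\rangle+\|z^+-w\|^2-\|p\|^2\le0 .
\]
Here we used $\langle\mathcal{G}(w),w-z^\star\rangle=\nu\|w-z^\star\|^2$ and $\|z^+-w\|\le\|p\|/2$. The last iterate therefore satisfies $\|z_{\rm end}\|\le2\kappa$. Since $\mathcal{G}$ is affine, summing the updates gives $\mathcal{G}(\bar w/a)=-2\nu z_{\rm end}/a$, which has norm at most $\nu\kappa/5$. With $y=\bar w/a-z^\star$, skew-symmetry yields
\[
\|\mathcal{G}(\bar w/a)\|^2=\nu^2\|y\|^2+\|\cS(J)y\|^2\ge\|y_1\|_A^2=\nu^2\|s-s^\star\|_A^2 .\qedhere
\]
\end{proof}

Next we measure the progress made by a failed test. Because \eqref{eq:update} uses two directions, it removes a whole singular value from the error at every lower level at once.

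\begin{lemma}[Two-vector deflation]\label{lem:deflate}
Let $\|\Delta v\|>\lambda\|v\|$ and $\Delta^+=\Delta(I-P)$, with $P$ as in \eqref{eq:update}. Then $d_t(\Delta^+)\le d_t(\Delta)$ for all $t>0$, and $d_t(\Delta^+)\le d_t(\Delta)-1$ for $0<t\le\lambda$.
\end{lemma}
\begin{proof}
The number $d_t(\Delta)$ is the largest dimension of a subspace on which the form $\mathcal{Q}(y,y')=y^\top(\Delta^\top\Delta-t^2I)y'$ is positive definite. Let $Y$ be spanned by the right singular vectors of $\Delta^+$ with singular values above $t$. Then $PY=0$, so $\mathcal{Q}$ is positive definite on $Y$. This proves the first claim. Every $y\in Y$ is orthogonal to both $v$ and $\Delta^\top\Delta v$, so $\mathcal{Q}(y,v)=0$. For $t\le\lambda$ we also have $\mathcal{Q}(v,v)>0$. Thus $\mathcal{Q}$ is positive definite on $Y\oplus\operatorname{span}\{v\}$.
\end{proof}

Changes in the Jacobian can create new singular values in the error. Bounding their number gives the total cost of a sequence of solves.

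\begin{theorem}[Cost of a sequence of damped systems]\label{thm:sequence}
Apply Algorithm~\ref{alg:step} successively to $(J_i,g_i,\mu_i)$, $0\le i<k$, starting from $B=0$. The systems may depend on earlier outputs. Let $q\in[1,\infty]$ and $D=\sum_{i<k-1}\|J_{i+1}-J_i\|_q$. For every $\tau>0$, the total number of products is at most
\begin{equation}\label{eq:sequence}
14\,d_\tau(J_0)+14\,(D/\tau)^q+287\sum_{i<k}\max\{1,6\tau/\sqrt{\mu_i}\}.
\end{equation}
\end{theorem}
\begin{proof}
For $b>0$, define
\[
\Psi_b(\Delta)=\frac1\tau\int_b^{b+\tau}d_t(\Delta)\,dt=\sum_j\min\Big\{1,\frac{(\sigma_j(\Delta)-b)_+}{\tau}\Big\}.
\]
Given a matrix $E$ and $h\ge0$, clip its singular values at $h$ to write $E=E'+E''$, with $\|E'\|\le h$ and $\|E''\|_1=\sum_j(\sigma_j(E)-h)_+$. Adding $E'$ changes each singular value by at most $h$. Mirsky's inequality \cite{Mir} states that $\sum_j|\sigma_j(\Delta+E'')-\sigma_j(\Delta)|\le\|E''\|_1$. Therefore
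\begin{equation}\label{eq:drift}
\Psi_{b+h}(\Delta+E)\le\Psi_b(\Delta)+\frac1\tau\sum_j(\sigma_j(E)-h)_+ .
\end{equation}
Start with $b=\tau$, so that $\Psi_b(J_0)\le d_\tau(J_0)$. At each nonzero change $E_i=J_{i+1}-J_i$, increase $b$ by $h_i=\tau\|E_i\|_q/D$. Then $b\le2\tau$ throughout. For $q<\infty$ we have $(\sigma-h_i)_+\le\sigma^q/h_i^{q-1}$, so the increases in \eqref{eq:drift} total at most
\[
\frac1\tau\sum_i\|E_i\|_q\,(D/\tau)^{q-1}=(D/\tau)^q .
\]
For $q=\infty$ and $D\le\tau$, they vanish. By Lemma~\ref{lem:deflate}, no enrichment increases $\Psi_b(\Delta)$, and an enrichment at a level $\lambda\ge3\tau$ decreases it by at least one. Hence at most $d_\tau(J_0)+(D/\tau)^q$ tests fail at such levels.

Now consider one call. Its levels are $\nu,2\nu,4\nu,\dots$. Let $\lambda_*\le\max\{\nu,6\tau\}$ be the least level that is at least $3\tau$, and let $f$ count the failures at levels $\lambda\ge\lambda_*$. Each acceptance above $\lambda_*$ undoes one of these doublings, so there are at most $f$ such acceptances. The stopping rule permits at most $20\lambda_*/\nu$ acceptances at levels $\lambda\le\lambda_*$. The failures below $\lambda_*$ outnumber these by at most $\log_2(\lambda_*/\nu)$. The call thus has at most $2f+41\lambda_*/\nu$ trials. Multiplying by seven and summing over the calls proves \eqref{eq:sequence}.
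\end{proof}

To use this result on a nonlinear problem, we need to relate the change in the Jacobian to the length of the steps.

\begin{assumption}[Lipschitz Jacobian]\label{ass:lip}
For some $q\in[1,\infty]$ and $L,R>0$, we have $\|r(x_0)\|\le R$ and $\|J(x)-J(x')\|_q\le L\|x-x'\|$ for all $x,x'$.
\end{assumption}

The case $q=2$ is mean-square smoothness of the individual residuals. It holds with $L^2=\sum_iL_i^2$ when the $i$th residual has an $L_i$-Lipschitz gradient. In this case the cost is additive under Armijo step acceptance with any damping rule, which includes the outer iteration of \cite{HL}.

\begin{theorem}[Additive cost along an LM run]\label{thm:additive}
Let Assumption~\ref{ass:lip} hold with $q=2$. Suppose that the step lengths satisfy $F(x_{i+1})\le F(x_i)+\alpha t_ig_i^\top s_i$ with $\alpha\in(0,1)$, and let $\underline\mu=\min_{i<k}\mu_i$. Then the first $k$ iterations of RSLM use
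\[
O\bigg(d_{\sqrt{\underline\mu}}\big(J(x_0)\big)+k\Big[1+\Big(\frac{L^2R^2}{\alpha\underline\mu^2}\Big)^{1/3}\Big]\bigg)
\]
products. In particular, if $\underline\mu\ge LR/\sqrt\alpha$, the cost is $O(k+d)$ with $d=d_{\sqrt{\underline\mu}}(J(x_0))$.
\end{theorem}
\begin{proof}
By \eqref{eq:adequate}, $\mu_i\|t_is_i\|^2\le\frac{9}{5\alpha}(F(x_i)-F(x_{i+1}))$. Summation and the Cauchy--Schwarz inequality give $D^2\le kL^2R^2/(\alpha\underline\mu)$. Let $K$ be the quantity in square brackets, and take $\tau=K\sqrt{\underline\mu}$ in Theorem~\ref{thm:sequence}. Then $(D/\tau)^2\le kK$, and the last term of \eqref{eq:sequence} is $O(kK)$. The gradients take $k$ further products.
\end{proof}

We now turn to the cost of reaching a given tolerance. The spectral assumption concerns the starting point alone.

\begin{assumption}[Initial singular values]\label{ass:spec}
For a nonnegative nonincreasing sequence $(\bar\sigma_j)_{j\ge1}$, we have $\sigma_j(J(x_0))\le\bar\sigma_j$ for all $j$.
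\end{assumption}

From here on, $\mu=\nu^2=20LR$, $N=\mu R^2/\varepsilon^2$, and $\mathcal{T}$ is given by \eqref{eq:main}.

\begin{theorem}[Complexity of RSLM]\label{thm:upper}
Under Assumptions~\ref{ass:lip} and~\ref{ass:spec}, with $N\ge1$ and $\bar\sigma_1\le2^N\sqrt\mu$, a deterministic method based on Algorithm~\ref{alg:step} finds a point with $\|\nabla F\|\le\varepsilon$ in $O(\mathcal{T})$ queries. It needs $L$, $R$ and $\varepsilon$, but neither $q$ nor $(\bar\sigma_j)$.
\end{theorem}
\begin{proof}
\emph{Descent phase.} Use the fixed damping $\mu$ and take full steps as long as $\pred(s)>\varepsilon^2/(40\mu)$. If $\|r\|\le R$ at the current point, then $\pred(s)\ge0$ implies $\|r+Js\|^2+\mu\|s\|^2\le R^2$. Since $\|r(x+s)\|\le\|r+Js\|+\frac L2\|s\|^2$, we obtain
\[
F(x+s)\le\tfrac12\|r+Js\|^2+\Big(\frac{LR}2+\frac{L^2R^2}{8\mu}\Big)\|s\|^2\le F(x)-\pred(s).
\]
Thus $\|r\|\le R$ persists, and at most $20N$ steps are taken. By \eqref{eq:adequate}, $\mu\|s\|^2\le3\pred(s)$. It follows that $\sum_i\|s_i\|^2\le3R^2/(2\mu)$ and $D\le LR\sqrt{30N/\mu}\le\nu\sqrt N$. The phase ends at a point $\bar x$ where $\kappa\le\varepsilon/(4\nu)\le R/4$.

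\emph{Final correction.} Freeze $\bar J=J(\bar x)$ and $A=\bar J^\top\bar J+\mu I$. Put $E(y)=J(\bar x+y)-\bar J$ and $e(y)=r(\bar x+y)-r(\bar x)-\bar Jy$. Then
\[
\tilde g(y):=\nabla F(\bar x+y)+\mu y=\nabla F(\bar x)+Ay+\mathcal{N}(y),\qquad
\mathcal{N}(y)=\bar J^\top e(y)+E(y)^\top r(\bar x+y).
\]
On the convex set $\|y\|_A\le R$ we have $\|E(y)\|\le\nu/20$. With respect to $\|\cdot\|_A$, the maps $e$ and $r(\bar x+\cdot)$ therefore have Lipschitz constants $0.05$ and $1.05$ on this set, and $\|r(\bar x+y)\|\le2.05R$. Using $\|A^{-1/2}\bar J^\top\|\le1$ and $\|A^{-1/2}\|\le1/\nu$, we get
\[
\|\mathcal{N}(y)-\mathcal{N}(y')\|_{A^{-1}}\le\frac{1+2.05+1.05}{20}\|y-y'\|_A\le\tfrac14\|y-y'\|_A .
\]
Start from $y_0=0$, and obtain $y_{i+1}-y_i$ from Algorithm~\ref{alg:step} with input $(\bar J,\tilde g(y_i),\mu)$. Each step multiplies $\|\tilde g\|_{A^{-1}}$ by at most $\frac15+\frac14\cdot\frac65=\frac12$. By induction, $\|y_i\|_A\le2.4\kappa\le R$ and $\|\tilde g(y_i)\|_{A^{-1}}\le2^{-i}\kappa$. Consequently
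\[
\|\nabla F(\bar x+y_i)\|\le\|A\|^{1/2}2^{-i}\kappa+2.4\nu\kappa\le\varepsilon
\]
once $2^i\ge\|A\|^{1/2}/\nu$. Because $\|\bar J\|\le\bar\sigma_1+D$, this takes $O(N)$ calls, and these calls add nothing to $D$.

\emph{Cost.} For any $K\ge1$, Theorem~\ref{thm:sequence} with $\tau=K\nu$ bounds the number of queries by
\[
O\big(NK+d_{K\nu}(J(x_0))+(\sqrt N/K)^q\big).
\]
Given $j$, choose $K=\max\{N^{\omega-1},\bar\sigma_{j+1}/\nu\}$. The second term is then at most $j$. The third is at most $N^\omega$, since $q(\frac32-\omega)\le\omega$ for finite $q$, and it vanishes for $q=\infty$.
\end{proof}

\begin{remark}
The storage is proportional to the number of failed tests. Suppose that $q=2$, that $\underline\mu\ge LR/\sqrt\alpha$, and that every iterate has at most $d\ge1$ singular values above $\sqrt{\underline\mu}$. One may then reset $B$ to zero every $d$ iterations. Applying Theorem~\ref{thm:additive} to each block gives $O(k+d)$ products with $O(d)$ stored vectors.
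\end{remark}

\subsection{Lower bound}
We now allow arbitrary adaptive randomized algorithms. A single query may even return all of $r(x)$, $J(x)v$ and $J(x)^\top u$. The usual way to defeat random probes is to hide each direction in a very large space and make the function locally constant along it. This does not work for a low-rank linear part, whose range is exposed by a probe in any ambient dimension. We instead force the algorithm to solve $T$ successive systems with one random matrix of size $O(TK)$, at a cost of $\Omega(K)$ queries each.

Fix a small absolute constant $\delta$ with $1/\delta$ an integer. Let $K$ be a positive multiple of $1/\delta$, let $T$ exceed a sufficiently large absolute constant, and put
\[
h=\delta K,\qquad M=K/\delta,\qquad \ell=3TK/\delta^3,\qquad \rho=1-1/K,\qquad \gamma=\sqrt\delta/100 .
\]
Let $U$ be a Haar unitary matrix on $\C^\ell$. We identify $\C^\ell$ with $\R^{2\ell}$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. Define $W=\sqrt\rho\,K(I-U)$ and $G_a=(I+a^2W^*W)^{-1}$. The Poisson kernel identity gives
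\[
G_1=\frac{\Pi}{2K-1},\qquad \Pi=\sum_{k\in\mathbb{Z}}\rho^{|k|}U^k=(I-\rho U)^{-1}+(I-\rho U^*)^{-1}-I .
\]
For independent uniform unit vectors $b_1,\dots,b_T\in\C^\ell$, set
\[
\tilde f_i=\frac1{\sqrt h}\sum_{k=0}^{h-1}U^kb_i,\qquad
f_i=\frac{\tilde f_i}{\max\{1,\|\tilde f_i\|\}},\qquad
\hat y_i=\frac1{2K-1}\sum_{|k|\le M}\rho^{|k|}U^kf_i .
\]
Then $\|f_i\|\le1$, $\|\hat y_i\|\le1$, and $\|\hat y_i-G_1f_i\|\le e^{-1/\delta}\le\gamma/8$. The next lemma says that work on earlier systems gives little help in finding $\hat y_i$. It is proved in Appendix~\ref{app:haar}, where the choice of $\delta$ is made.

\begin{lemma}[Cost of a new right-hand side]\label{lem:stage}
Suppose that a procedure makes at most $3M(T-1)$ adaptive multiplications by $U$ or $U^*$ without access to $b_i$. It then receives $b_i$, makes at most $4h$ more multiplications, and names $h$ points. With probability at least $0.95$, all these points are at distance greater than $\gamma$ from $\hat y_i$.
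\end{lemma}

We link the systems so that solving one reveals the next. Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a smooth function $\psi$ with $\psi(u)=u$ on $[-2,2]$, with $0\le\psi'\le1$, and with $\psi'$ compactly supported. For $\xi\in\R^T$ and $y\in\C^\ell$, define
\[
w_i(\xi)=\chi(\xi_{i-1}-4)\Big[1-\chi\Big(\sum_{j\ge i}\chi(\xi_j-3)\Big)\Big],\qquad
\Gamma_i(y)=1-\chi\big(2\|y-\hat y_i\|/\gamma-1\big),
\]
where the first factor of $w_1$ is $1$. Let
\[
\Theta(\xi,y)=\sum_{i=1}^Tw_i(\xi)\Big[\psi(\langle f_i,y\rangle)+4\Gamma_i(y)\big(2+\psi(\xi_i)\big)\Big].
\]
The function $w_i$ and its derivatives vanish outside the open set where $\xi_{i-1}>4$ and $\xi_j<4$ for all $j\ge i$ (the first condition is absent for $i=1$). These sets are disjoint. Also, $\chi'^2\le C\chi$, so the inner sum in $w_i$ has a bounded gradient wherever it is at most one. Its Hessian is diagonal and bounded. Hence $|\Theta|$, $\|\nabla\Theta\|$ and $\|\nabla^2\Theta\|$ are bounded by an absolute constant $C_1$.

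Choose a smooth nonincreasing function $\vartheta\ge0$, with bounded first and second derivatives, that is constant on $[-1,1]$ and satisfies $\vartheta'\le-C_1-7$ on $(-\infty,-2]\cup[2,6]$. Put
\[
\varphi(\xi,y)=\sum_i\vartheta(\xi_i)-\Theta(\xi,y).
\]
To hide the coordinates $\xi_i$, let $u_i$ be an independent uniform unit vector in the $i$th block of $(\R^{n_0})^T$, with $n_0=100hT^4$. For $X$ in this space, set
\[
\pi(X)=\frac{X}{\sqrt{1+\|X\|^2/T^2}},\qquad \xi_i(X)=\langle u_i,\pi(X)\rangle .
\]
The variable is $x=(X,y,t)$ with $t\in\R$, the starting point is zero, and the residual is
\begin{equation}\label{eq:hard}
r(x)=\big(aWy,\ \sqrt{2\Phi(x)}\big),\qquad
\Phi=2T+\tfrac12\|X\|^2+\tfrac12\|y\|^2+\sqrt{1+(t-T)^2}+\varphi(\xi(X),y).
\end{equation}
There are two versions. In the \emph{fixed} version, $a=1$. In the \emph{growing} version, $a=t/T$, and we require $K(TK)^{1/q}\le\sqrt T$. We first record their regularity.

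\begin{lemma}[Regularity of the hard problems]\label{lem:regular}
There is an absolute constant $C_2$ such that, in both versions, $\|r(0)\|\le C_2\sqrt T$ and $J$ is $(C_2/\sqrt T)$-Lipschitz in $\|\cdot\|_q$. In the fixed version, every $J(x)$ has rank at most $7TK/\delta^3$ and norm at most $C_2K$. In the growing version, $J(0)$ has rank at most one and norm at most $C_2$.
\end{lemma}
\begin{proof}
We have $\|\nabla_\xi\varphi\|=O(\sqrt T)$, $\|D\pi\|\le1$ and $\|D^2\pi\|=O(1/T)$. Thus $\|\nabla^2\Phi\|\le C$. Moreover, $\Phi\ge T$ and $\Phi(0)=O(T)$. Nonnegativity and smoothness give $\|\nabla\Phi\|^2\le2C\Phi$. The scalar residual $\varrho=\sqrt{2\Phi}$ therefore satisfies
\[
\|\nabla\varrho\|=O(1),\qquad
\|\nabla^2\varrho\|=\|\nabla^2\Phi-\nabla\varrho\nabla\varrho^\top\|/\varrho=O(T^{-1/2}).
\]
It contributes a single row to $J$, on which all Schatten norms agree. The remaining block is constant in the fixed version, with norm at most $2K$ and real rank at most $2\ell$. In the growing version it vanishes at zero, and its Lipschitz constant is at most $4K(2\ell)^{1/q}/T=O(T^{-1/2})$.
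\end{proof}

The next lemma shows that a stationary point cannot be found before the last hidden coordinate.

\begin{lemma}[No early stationary point]\label{lem:gradient}
If $|\xi_T(X)|\le1$, then $\|\nabla F(x)\|>\gamma/8$.
\end{lemma}
\begin{proof}
Suppose that $\|\nabla F(x)\|\le\gamma/8$. Since $\nabla_XF=X+D\pi(X)^\top\sum_i(\partial_i\varphi)u_i$, we have $\|X\|=O(\sqrt T)$. Hence $\|D\pi(X)-I\|=O(1/T)$ and $\|\pi(X)-X\|=O(T^{-1/2})$. Taking the inner product with $u_i$ gives, for large $T$,
\begin{equation}\label{eq:coordinate}
|\xi_i+\partial_i\varphi|<1\qquad\text{for every }i .
\end{equation}
By the choice of $\vartheta$, every $\xi_i$ lies in $(-2,2)\cup(6,\infty)$. Let $i\le T$ be the least index such that $\xi_j<2$ for all $j\ge i$. Near $\xi$, we have $w_i\equiv1$ and all other selectors vanish.

Because $\Gamma_i$ is radially nonincreasing and $2+\xi_i>0$, there is a number $\beta\ge0$ such that
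\[
e:=\nabla_yF=G_a^{-1}y-\psi'(\langle f_i,y\rangle)f_i+\beta(y-\hat y_i).
\]
Since $G_a^{-1}\succeq I$, this implies $\|y\|\le(1+\|e\|+\beta)/(1+\beta)\le2$. Therefore $\psi'(\langle f_i,y\rangle)=1$, and
\begin{equation}\label{eq:y}
y-\hat y_i=(I+\beta G_a)^{-1}(G_af_i-\hat y_i+G_ae).
\end{equation}

In the growing version, $\|aWy\|^2\le\langle y,G_a^{-1}y\rangle\le2(C_1+1)$ and $\|Wy\|\le4K\le4\sqrt T$. The second term of
\[
\partial_tF=\frac{t-T}{\sqrt{1+(t-T)^2}}+\frac{a\|Wy\|^2}{T}
\]
is thus $O(T^{-1/2})$. It follows that $|t-T|\le1$, so $\|G_a-G_1\|\le|a^2-1|\le3/T\le\gamma/4$. In the fixed version, $G_a=G_1$.

In both cases, \eqref{eq:y} gives $\|y-\hat y_i\|\le\gamma/2$, and so $\Gamma_i(y)=1$. Then $\xi_i+\partial_i\varphi\le2-4$, which contradicts \eqref{eq:coordinate}.
\end{proof}

It remains to combine the stages. We arrange the argument so that all information about $U$ is obtained by multiplications, as Lemma~\ref{lem:stage} requires.

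\begin{lemma}[Total number of queries]\label{lem:total}
For every algorithm, with probability at least $0.89$, its first $\lfloor hT/2\rfloor$ query points on \eqref{eq:hard} all satisfy $|\xi_T|<1$.
\end{lemma}
\begin{proof}
Fix the random seed of the algorithm. Let $r^{(i)}$ be obtained from \eqref{eq:hard} by replacing $\Gamma_i$ and all $\xi_j$ with $j\ge i$ by zero. Apart from $W$, this function depends only on
\[
u_1,\dots,u_{i-1},\qquad f_1,\dots,f_i,\qquad \hat y_1,\dots,\hat y_{i-1}.
\]
It agrees with $r$ near any point where $\|y-\hat y_i\|>\gamma$ and $|\xi_j|<1$ for all $j\ge i$.

Simulate the algorithm in stages $i=1,\dots,T$. In stage $i$, receive $b_i$ and compute $f_i$. Run the algorithm from its current state for $h$ queries, answering with $r^{(i)}$. Each answer takes at most three multiplications by $U$ or $U^*$. Then compute $\hat y_i$ with $2M$ more. If one of the $h$ points satisfies $\|y-\hat y_i\|\le\gamma$, rewind the algorithm to just before the first such query is answered. Otherwise keep all $h$ answers and call the stage complete.

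A stage uses at most $4h+2M\le3M$ multiplications. By Lemma~\ref{lem:stage}, each stage is complete with probability at least $0.95$. By Markov's inequality, at least $T/2$ stages are complete with probability at least $0.9$.

The points of stage $i$ are independent of $u_i,\dots,u_T$. Since $\|\pi(X)\|\le T$, each has $\E\xi_j^2\le T^2/n_0$ for $j\ge i$. Hence, except with probability $hT^4/n_0=0.01$, all these coordinates are below one in absolute value. On this event, every answer that was kept is a true answer. The kept queries then form an initial segment of the true run, and each has $|\xi_T|<1$.
\end{proof}

Rescaling the two versions produces the two terms of \eqref{eq:main}.

\begin{theorem}[Optimality among randomized algorithms]\label{thm:lower}
There are absolute constants $c,N_0>0$ with the following property. Let $q\in[1,\infty]$, $N\ge N_0$ and $\bar\sigma_1\ge\sqrt\mu$. Suppose that a randomized algorithm returns a point with $\|\nabla F\|\le\varepsilon$, with probability at least $2/3$, on every problem of every dimension that satisfies Assumptions~\ref{ass:lip} and~\ref{ass:spec}. Then it needs at least $c\mathcal{T}$ queries in the worst case.
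\end{theorem}
\begin{proof}
Count the output as one more query. Replace \eqref{eq:hard} by
\[
\tilde r(x)=\frac{R}{C_2\sqrt T}\,r\big(\sqrt{LT/R}\;x\big).
\]
By Lemma~\ref{lem:regular}, $\tilde r$ satisfies Assumption~\ref{ass:lip}. The rescaling multiplies Jacobians by $\sqrt{LR}/C_2\le\nu/C_2$, and it multiplies gradients by $\varepsilon\sqrt{N/(20T)}/C_2^2$. Take $T=\lfloor c_0N\rfloor$, with $c_0\le1$ so small that the latter factor is at least $8\varepsilon/\gamma$. By Lemmas~\ref{lem:gradient} and~\ref{lem:total}, some realization requires $\Omega(NK)$ queries. We must choose $K$ so that Assumption~\ref{ass:spec} holds.

First, $\Omega(N)$ queries are always necessary. By \cite[Theorem~2]{CDHS1}, every randomized algorithm needs $\Omega(T)$ queries to reach gradient norm at most one, with probability $1/2$, on some function $\phi$ with $1$-Lipschitz gradient and $\phi(0)-\inf\phi\le T$. Apply the same rescaling to the single residual $\sqrt{2(\phi-\phi(0)+2T)}$. The proof of Lemma~\ref{lem:regular} shows that the result satisfies Assumption~\ref{ass:lip}. Its Jacobian has one row, of norm at most $\nu\le\bar\sigma_1$.

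Next, let $\mathcal{T}_1$ be the minimum over $j$ in \eqref{eq:main}. Taking $j=\lfloor\mathcal{T}_1/2\rfloor$ shows that $\bar\sigma_{j+1}\ge\nu\mathcal{T}_1/(2N)$. Let $K$ be the largest multiple of $1/\delta$ not exceeding $\delta^3\mathcal{T}_1/(14N)$. If $K=0$, then $\mathcal{T}_1=O(N)$ and the first bound suffices. Otherwise the rescaled fixed version has rank at most $\mathcal{T}_1/2$ and norm at most $K\nu\le\bar\sigma_{j+1}$. It satisfies Assumption~\ref{ass:spec} and requires $\Omega(\mathcal{T}_1)$ queries.

Finally, let $q>2$, and let $K$ be the largest multiple of $1/\delta$ not exceeding $T^{\omega-1}$. If $K=0$, then $N^\omega=O(N)$. Otherwise $K(TK)^{1/q}\le\sqrt T$, because $\omega-1=(q-2)/(2q+2)$. The growing version is therefore available. Its rescaled initial Jacobian has rank at most one and norm at most $\nu$, and it requires $\Omega(N^\omega)$ queries.
\end{proof}

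\begin{remark}
For $q\le2$, the hard problems obey the singular value bounds at every point. Assuming spectral decay along the whole path would therefore not lower the optimal cost.
\end{remark}

\section{Examples}
Table~\ref{tab:cost} evaluates \eqref{eq:main} for $q=2$. For comparison, it lists the bound $N\min_j(1+j+\bar\sigma_{j+1}/\sqrt\mu)$ obtained by solving each of $N$ subproblems with a new Krylov subspace \cite{AL}. That bound also requires the decay to hold at every iterate.

\begin{table}[H]
\centering
\caption{Query bounds up to constants, for $2\le\Lambda\le2^N$, $d\ge1$ and fixed $\theta>0$.}\label{tab:cost}
\begin{tabular}{lll}
\toprule
$\bar\sigma_j/\sqrt\mu$ & New subspace at each iterate & RSLM (optimal)\\
\midrule
$\Lambda$ for all $j$ & $N\Lambda$ & $N\Lambda$\\
$\Lambda$ for $j\le d$, at most $1$ afterwards & $N\min\{d,\Lambda\}$ & $N+\min\{d,N\Lambda\}$\\
$\Lambda j^{-\theta}$ & $N\Lambda^{1/(1+\theta)}$ & $N+(N\Lambda)^{1/(1+\theta)}$\\
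\bottomrule
\end{tabular}
\end{table}

The last row always applies with $\theta=1/2$ and $\Lambda=\max\{2,\|J(x_0)\|_2/\sqrt\mu\}$. Under mean-square smoothness, the cost is thus $O(N+(N\Lambda)^{2/3})$ without any separate assumption of decay. For $q=\infty$ and an initial Jacobian of rank one, the optimal cost is instead of order $N^{3/2}$. As $q$ increases from $2$ to $\infty$, the optimal dependence on the tolerance for such problems passes from $\varepsilon^{-2}$ to $\varepsilon^{-3}$.

\section{Discussion}
The results assign a role to each source of information in a hybrid subspace. Memory makes the effective dimension a one-time cost, provided that the algorithm retains the action of the Jacobian along with the directions. Two Krylov directions are enough to turn each failure of the monitor into a unit of progress. Random probes may be useful because they can be evaluated in parallel, but they cannot reduce the worst-case order of the number of queries.

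The threshold $q=2$ has a simple explanation. The available decrease in $F$ limits the total change of the Jacobian over $k$ iterations to about $\sqrt{k\mu}$. A change of this size in the Frobenius norm can create only about $k$ singular values above $\sqrt\mu$, which is one per iteration. For $q>2$ it can create more, and Theorem~\ref{thm:lower} shows that an algorithm can be forced to pay for them.

The analysis counts queries in exact arithmetic and does not charge for the reduced linear algebra. Its constants have not been optimized, and we have not tested RSLM numerically. The Frobenius Lipschitz constant of a given problem can also be much larger than its operator-norm constant, so the best choice of $q$ depends on the problem. Two questions remain open here: the optimal cost when fewer than $d$ vectors may be stored, and the cost of superlinear convergence as the damping tends to zero.

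\appendix
\section{Successive systems with one Haar matrix}\label{app:haar}
The constants in this appendix do not depend on $\delta$, and we assume $\delta\le1/4$. Write $b=b_i$. We use the conditional invariance of a partly revealed Haar matrix, as in \cite{DEM}, to follow the conditional mean of its resolvent.

\begin{lemma}[Resolvent estimate]\label{lem:haar}
In the setting of Lemma~\ref{lem:stage}, let $Y$ be the complex span of the named points. With probability at least $0.99$,
\[
\|P_Y(I-\rho U)^{-1}b\|^2\le C\delta K .
\]
The same statement holds with $U^*$ in place of $U$.
\end{lemma}
\begin{proof}
The second statement follows from the first by symmetry. By inserting trivial multiplications, assume that $b$ is received at the fixed time $j_0=3M(T-1)$ and that $Y$ is named at time $j_1=j_0+4h$. Extend the procedure by computing $Ub,\dots,U^Mb$. It then ends at time $j_2=j_1+M\le\delta^2\ell$.

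\emph{Conditional law.} At each time, $U$ is known on a subspace $\cD$. Put $V=UP_{\cD}$, $\cE=(U\cD)^\perp$ and $n'=\dim\cE\ge(1-\delta^2)\ell$. Given the history, the restriction $U:\cD^\perp\to\cE$ is Haar distributed. This follows by induction, because conditioning on one image or preimage preserves invariance on the remaining complements. An informative multiplication changes $V$ to $V+wv^*$, with unit vectors $v\in\cD^\perp$ and $w\in\cE$. For a multiplication by $U$, the vector $v$ is chosen and $w$ is uniform. For a multiplication by $U^*$, the roles are reversed.

The unknown block is invariant under multiplication by a phase, so the conditional mean of $U^k$ is $V^k$ for $k\ge0$. Thus $Q_j=(I-\rho V_j)^{-1}$ is the conditional mean of $(I-\rho U)^{-1}$. It is a martingale with mean $I$.

\emph{Two nonnegative martingales.} Direct multiplication shows that
\begin{equation}\label{eq:energy}
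Q+Q^*-I=Q^*(I-\rho^2P_{\cD})Q=Q(I-\rho^2P_{\cE^\perp})Q^* .
\end{equation}
For $w\in\cE$, the vector $(Q-I)w=\rho VQw$ is orthogonal to $\cE$. Hence $w^*Qw=\|w\|^2$, and \eqref{eq:energy} gives
\begin{equation}\label{eq:contraction}
\|P_{\cD^\perp}QP_{\cE}\|\le1,\qquad \|QP_{\cE}\|_2^2=n'+\|(Q-I)P_{\cE}\|_2^2 .
\end{equation}
For $j\ge j_0$, define
\[
Z_j=2\re(b^*Q_jb)-1,\qquad Z_j'=2\re\tr Q_j-2\ell+\delta^2\ell .
\]
These are martingales with means $1$ and $\delta^2\ell$. Evaluating the first identity in \eqref{eq:energy} at $b$, and taking the trace of the second, gives
\begin{equation}\label{eq:martingales}
\|P_{\cD^\perp}Qb\|^2\le Z,\qquad
(1-\rho^2)\|QP_{\cE^\perp}\|_2^2+\|(Q-I)P_{\cE}\|_2^2\le Z' .
\end{equation}
Both martingales are therefore nonnegative. Stop at the first time that $Z>400$ or $Z'>400\delta^2\ell$. By the maximal inequality, this happens with probability at most $1/200$.

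\emph{Increments.} By the Sherman--Morrison formula, an informative multiplication changes $Qb$ by
\[
\zeta=\frac{\rho\,Qw\,(v^*Qb)}{1-\rho\,v^*Qw}.
\]
If $u$ is uniform on the unit sphere of $\C^{n'}$ and $\|z\|\le1$, then every linear map $H$ satisfies
\begin{equation}\label{eq:sphere}
\E\frac{\|Hu\|^2}{|1-\rho z^*u|^2}\le\frac{\|H\|_2^2}{n'-2}.
\end{equation}
To see this, align $z$ with the first coordinate. Averaging over the phase of $u$ bounds the left side by $\E[\|Hu\|^2/(1-|u_1|^2)]$. The cross terms vanish. The mean of $|u_k|^2/(1-|u_1|^2)$ is $1/(n'-2)$ for $k=1$ and $1/(n'-1)$ otherwise.

By \eqref{eq:contraction}, we may apply \eqref{eq:sphere} to either kind of multiplication. Before stopping, \eqref{eq:martingales} gives the conditional bound
\[
\E\|\zeta\|^2\le\frac{Z(n'+Z')}{n'-2}=O(1).
\]
After time $j_1$, all multiplications are by $U$, and $Y$ is already determined, with $\dim Y\le h\le\delta^2\ell$. For these steps we have the sharper conditional bound
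\[
\E\|P_Y\zeta\|^2\le\frac{Z\,\|P_YQP_{\cE}\|_2^2}{n'-2}\le\frac{2Z(\dim Y+Z')}{n'-2}=O(\delta^2).
\]

\emph{Summation.} Unless the process was stopped, $P_Y(I-\rho U)^{-1}b$ is the sum of the projections onto $Y$ of the following four terms.
\begin{enumerate}
\item The initial value $Q_{j_0}b$. By \eqref{eq:contraction} and \eqref{eq:martingales}, $\|Q\|_2^2\le\ell+KZ'$. Since $b$ is independent of $Q_{j_0}$, this term has second moment at most $1+\delta^2K$.
\item The stopped increments from $j_0$ to $j_1$. They are martingale differences, so their sum has second moment $O(h)$.
\item The stopped increments from $j_1$ to $j_2$. Their projections are martingale differences, whose sum has second moment $O(\delta^2M)$.
\item The remainder $(I-\rho U)^{-1}b-Q_{j_2}b$. The vector $\sum_{k=0}^M\rho^kU^kb$ is known at time $j_2$, and the conditional mean minimizes the mean squared error. The second moment is therefore at most $\sum_{k>M}\rho^{2k}\le Ke^{-2/\delta}$.
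\end{enumerate}
Each bound is $O(\delta K)$. Markov's inequality, with failure probability $1/200$, completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
By Lemma~\ref{lem:haar} and $\delta K\ge1$, we have $\|P_Y\Pi b\|=O(\sqrt{\delta K})$ with probability at least $0.98$.

We next bound $\|\Pi b\|$ from below. Its square has mean $m_2=\sum_k\rho^{2|k|}\ge K/2$. For a Hermitian matrix $H$,
\[
\E_b(b^*Hb)^2=\frac{(\tr H)^2+\tr H^2}{\ell(\ell+1)} .
\]
The traces $\tr U^k$, $k\ne0$, are centered and uncorrelated, with $\E|\tr U^k|^2=\min\{|k|,\ell\}$ \cite{DE}. Parseval's identity then gives $\operatorname{Var}(\tr\Pi^2)\le\E\tr\Pi^4\le4K^2\ell m_2$, where we used $\|\Pi\|\le2K$. Hence $\operatorname{Var}\|\Pi b\|^2\le8K^2m_2/\ell$. By Chebyshev's inequality, $\|\Pi b\|\ge\sqrt K/2$ except with probability $64K/\ell\le0.01$.

Let $\bar b=h^{-1}\sum_{k=0}^{h-1}U^k\Pi b$. Since $\E\|(U-I)\Pi b\|^2=2(1-\rho)/(1+\rho)\le2/K$, we have $\E\|\bar b-\Pi b\|^2\le2\delta^2K$. Thus $\|\bar b-\Pi b\|=O(\delta\sqrt K)$ with probability at least $0.99$. Also $\E\|\tilde f_i\|^2=1$, so $\|\tilde f_i\|\le10$ with probability at least $0.99$.

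All these events hold together with probability at least $0.95$. For a sufficiently small absolute constant $\delta$, they imply $\dist(\bar b,Y)\ge\sqrt K/4$. Since $G_1\tilde f_i=\sqrt h\,\bar b/(2K-1)$, we conclude that
\[
\dist(\hat y_i,Y)\ge\frac1{10}\cdot\frac{\sqrt{\delta K}}{2K}\cdot\frac{\sqrt K}4-\frac\gamma8=\frac{5\gamma}4-\frac\gamma8>\gamma .\qedhere
\]
\end{proof}

\end{document}
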